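# How Much Can m Objectives Conflict? Sharp Bounds on Conflict Coefficients and Coverability

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Xiong and Zhang measure the difficulty of multi-objective reinforcement learning by coverability and by a χ² objective conflict coefficient. They bound the latter only by the number of basis policies. We determine how large both quantities can be, given the number of objectives $m$, the horizon $H$, and a resolution $\tau$. The resolution is either the action gap of optimal policies or the temperature of KL-regularized ones. For fixed $m$ and $H$, with the basis mixture weighted optimally, the worst case over all state and action spaces is $\Theta(\tau^{-e(m,H)})$, where

$$e(m,H)=\begin{cases}(m-1)/2,& m\le 3,\\ m-2-(m-3)\,2^{-H},& m\ge 3.\end{cases}$$

The bound holds uniformly in $H$ up to factors polylogarithmic in $1/\tau$. Deterministic dynamics always give the exponent $(m-1)/2$, so random transitions raise the exponent exactly when there are at least four objectives. As a consequence, the minimax regret of routing among preference-optimal policies under an unknown feedback signal is $\widetilde\Theta(\sqrt{T\tau^{-e(m,H)}})$ for large $T$.

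## 1 Introduction

If an agent is trained separately for every weighting of $m$ objectives, how different can the resulting behaviors be? The answer determines how well trajectories collected under one preference can be reused for another.

Zhang, Xiong and Zhang [1] quantify this difference by the objective conflict coefficient $\Gamma$, the largest χ²-divergence between one of $K$ basis policies and their average. Their regret bound grows with $\Gamma$ and with the coverability coefficient $C_{\rm cov}$. They prove $\Gamma\le K-1$, and their hard instance attains this with $m=K$ objectives. In applications, however, there are few objectives and a very large number of distinct optimal policies. We ask what optimality for a small number of objectives implies about conflict.

Some resolution is needed, since with two objectives and one step there can already be arbitrarily many optimal actions. We therefore assume an action gap $\tau$ or a temperature $\tau$. The second option covers KL-regularized fine-tuning and the soft value iteration used in the tabular experiments of [1]. For one-step regularized policies, the usual likelihood-ratio bound gives $C_{\rm cov}\le e^{1/\tau}$ [4]. At fixed horizon, a grid on the preference simplex improves this to $O(\tau^{-(m-1)})$. We show that the grid exponent is never tight.

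Our contributions are the following.

- We find the exact exponent $e(m,H)$ in both models (Theorem 1).
- We prove bounds that do not depend on the horizon at all: $\tau^{-1/2}$ for two objectives, $\tau^{-1}\log(1/\tau)$ for three, and $\tau^{-(m-2)}$ for more (Theorem 2).
- We show that the same exponent governs the minimax regret of routing (Theorem 3).

Section 2 gives the setup and Section 3 the results. Sections 4 and 5 discuss earlier work and limitations. The longer proofs are in Appendix A.

## 2 Preliminaries

We consider a finite layered multi-objective MDP (MOMDP) with horizon $H$, in which every state is reachable. Rewards are vectors $\mathbf r(s,a)\in\mathbb R_+^m$. Each objective has total reward at most $1$ along every feasible trajectory. Preferences $w$ lie in the probability simplex.

Fix $\tau\in(0,1/2]$ and put $n=m-1$ and $L=1/\tau$. We use the coordinates $\theta=L(w_1,\dots,w_n)$, which range over $\Omega=\{\theta\ge0:\|\theta\|_1\le L\}$. The rescaled reward is

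$$r_\theta=L\langle w,\mathbf r\rangle=Lr_m+\langle\theta,\phi\rangle,\qquad \phi_i=r_i-r_m .$$

This makes sense for all $\theta\in\mathbb R^n$. Let $Q_{s,a}(\theta)=r_\theta(s,a)+\mathbb E_{s'}V_{s'}(\theta)$, with $V=0$ after stage $H$. We study two models.

**Gapped model.** Here $V_s=\max_aQ_{s,a}$. Set $\pi_\theta(a\mid s)=1$ if $Q_{s,a}(\theta)\ge Q_{s,a'}(\theta)+1$ for all $a'\ne a$, and $0$ otherwise. A point $\theta\in\Omega$ is *admissible* if such an action exists at every state that the optimal policy visits. In the original units, this is an action gap of $\tau$.

**Soft model.** For a reference policy $\pi_0$ of full support, $V_s=\log\sum_a\pi_0(a\mid s)e^{Q_{s,a}}$ and $\pi_\theta=\pi_0e^{Q-V}$. This is the optimal policy under a KL penalty of weight $\tau$. Every $\theta\in\Omega$ is admissible.

In both models, $V_s$ and $Q_{s,a}$ are suprema of affine functions with slopes in $[-1,1]^n$. They are therefore convex and $1$-Lipschitz in $\ell_1$. We write $\bar V=\mathbb EV_{s_1}$.

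A *basis* is a list $\pi_1,\dots,\pi_K$ of policies $\pi_\theta$ with admissible $\theta$. Let $d_h^k$ be their state-action occupancies. For weights $\nu$ on the basis, let $d_h^\nu=\sum_k\nu_kd_h^k$ and

$$\Gamma(\nu)=\max_{h,k}\chi^2(d_h^k\,\|\,d_h^\nu),\qquad C_{\rm cov}=\max_h\sum_{s,a}\max_kd_h^k(s,a).$$

The second formula is the cumulative-reachability form of coverability [2]. The coefficient $\Gamma$ of [1] is $\Gamma(\nu)$ with equal weights. We also use two variants:

- $\Gamma^\star=\inf_\nu\Gamma(\nu)$, which is the best value of $\Gamma$ when basis policies may be repeated.
- $\bar\Gamma$, which keeps equal weights and replaces the maximum over $k$ by an average.

For a trajectory $x$, let $\mu(x)$ be the product of its initial and transition probabilities, and let $P_\theta(x)=\mu(x)\prod_h\pi_\theta(a_h\mid s_h)$. Our upper bounds concern the Shtarkov sum [9]

$$Z=\sum_x\ \sup_{\theta\text{ admissible}}P_\theta(x).$$

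Throughout, $c$ and $C$ are positive constants that depend only on $m$.

## 3 Our Approach

### 3.1 Examples and motivation

**Example 1 (Equal weights count near-duplicates).** In the gapped model, two admissible points at $\ell_1$-distance less than $1/2$ have the same trajectory law, by the Lipschitz property. A basis of distinct laws thus has $\Gamma<K\le CL^n$.

This order is attained with $H=1$, two actions, and the preferences $(4\mathbb Z+2)^n\cap\Omega$, for large $L$. The first action always pays $L/2$.

- With probability $1/2$, the initial state is a uniform pair $(i,j)$ with $0\le4j\le L$. There the second action pays $L/2+(\theta_i-4j)/2$.
- Otherwise it is a state where the second action pays $L/2+(\sum_i\theta_i-2n-2)/2$.

These preferences are admissible and give $K\asymp L^n$ distinct laws. Only one of them takes the first action in the last state, so $1+\Gamma\ge K/2$.

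Hence the worst equal-weight $\Gamma$ over distinct gapped policies is $\Theta(\tau^{-(m-1)})$. Yet $Z\le2$ in this example, and reusing trajectories is easy. This is why we focus on $\Gamma^\star$, $\bar\Gamma$ and $C_{\rm cov}$.

**Example 2 (Rare transitions; informal).** A $1$-Lipschitz convex function on a domain of side $L$ has average curvature about $1/L$. A margin of $1$ then takes a distance $\sqrt L$ to build up, so one decision separates about $L^{n/2}$ cells.

Now let each action lead, with probability $L^{-1/2}$, to a state of its own. That state can have curvature $L^{-1/2}$ on the cell and can split it into cells of side $L^{1/4}$. This produces $L^{3n/4}$ outcomes, each reached with probability $L^{-1/2}$. The product $L^{3n/4-1/2}$ exceeds $L^{n/2}$ exactly when $m\ge4$.

### 3.2 Theoretical characterization through the number of objectives

**Lemma 1.** For every basis, $1+\Gamma^\star\le Z$ and $1+\bar\Gamma\le C_{\rm cov}\le Z$.

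*Proof.* Let $P_k$ be the trajectory law of $\pi_k$ and let $M=\max_kP_k$. Choose $\nu$ to maximize $\sum_xM(x)\log P_\nu(x)$, summing over the support of $M$. First-order optimality gives $\sum_xMP_k/P_\nu\le\sum_xM\le Z$ for every $k$. Hence $\sum_xP_k^2/P_\nu\le Z$, and data processing gives the first claim.

The second claim follows from $\sum_k(d_h^k)^2\le(\max_kd_h^k)\sum_kd_h^k$ and marginalization. ∎

**Theorem 1.** The following hold in both models, for all $m\ge2$ and $H\ge1$.

1. Every MOMDP satisfies $Z\le C^H\tau^{-e(m,H)}$.
2. For $\tau\le c$, some MOMDP with a single initial state has a basis for which $1+\Gamma^\star$, $1+\bar\Gamma$ and $C_{\rm cov}$ are all at least $c\,\tau^{-e(m,H)}$.

The constant in the lower bound does not depend on $H$. The next theorem removes $H$ from the upper bound.

**Theorem 2.** In both models and for every horizon,

$$Z\le C\cdot\begin{cases}\tau^{-1/2},&m=2,\\ \tau^{-1}\log(1/\tau),&m=3,\\ \tau^{-(m-2)},&m\ge4.\end{cases}$$

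If the transitions are deterministic, then $Z\le C\tau^{-(m-1)/2}$ for every initial distribution.

**Remark.** If $H\ge\log_2\log_2L$, then $L^{2^{-H}}\le2$. Theorem 2 then matches the lower bound up to a constant, apart from the logarithm at $m=3$. For smaller $H$, the factor $C^H$ is polylogarithmic in $L$. So the worst case is $\widetilde\Theta(\tau^{-e(m,H)})$ uniformly in $H$. The deterministic bound is tight, by the case $H=1$.

| Objectives | $H=1$ or deterministic | $H=2$ | $H=3$ | $H\to\infty$ | Grid bound |
|---|---|---|---|---|---|
| 2 | 1/2 | 1/2 | 1/2 | 1/2 | 1 |
| 3 | 1 | 1 | 1 | 1 | 2 |
| 4 | 3/2 | 7/4 | 15/8 | 2 | 3 |
| 5 | 2 | 5/2 | 11/4 | 3 | 4 |

### 3.3 Learning to route

Suppose the policies $\pi_\theta$ have been trained, and a router must find the one a user likes best. The router knows the action probabilities of the admissible policies but not the dynamics.

In episode $t$ it picks an admissible $\theta_t$. It then observes a trajectory $x_t\sim P_{\theta_t}$ and a rating $y_t\in[0,1]$ with conditional mean $y(x_t)$. The function $y$ is unknown and need not be a combination of the objectives. The regret is

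$$\mathsf{Reg}(T)=T\sup_{\theta\text{ admissible}}\mathbb E_\theta[y(x)]-\mathbb E\sum_{t\le T}y_t .$$

**Theorem 3.** In both models, some router achieves $\mathsf{Reg}(T)\le\widetilde O(\sqrt{T\tau^{-e(m,H)}})$. The hidden factor depends on $m$ and polylogarithmically on $T/\tau$. Conversely, if $\tau\le c$ and $T\ge\tau^{-m}$, every router has $\mathsf{Reg}(T)\ge c\sqrt{T\tau^{-e(m,H)}}$ on some instance.

*Proof of the upper bound.* We use the standard analysis of EXP4 [6, 7]. Take a $1/(3T)$-net of the admissible set in $\ell_1$, of size $N\le(CLT)^n$. In the gapped model the net contains every trajectory law. In the soft model it costs at most $1$ in regret, because $\|P_\theta-P_{\theta'}\|_1\le\|\theta-\theta'\|_1$ by (4) in Appendix A.3.

Run exponential weights $\nu_t$ on the net, with loss estimates $(1-y_t)P_k(x_t)/P_{\nu_t}(x_t)$. The unknown factor $\mu(x_t)$ cancels. The estimates are nonnegative and unbiased, and their $\nu_t$-averaged second moment is at most

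$$\sum_x\frac{\sum_k\nu_t(k)P_k(x)^2}{P_{\nu_t}(x)}\le Z .$$

With learning rate $\eta$, the regret is at most $\eta^{-1}\log N+\eta ZT/2+1$. Tune $\eta$ using Theorems 1 and 2. ∎

The lower bound is proved in Appendix A.4.

## 4 Related Work

The conflict coefficient and the bound $\Gamma\le K-1$ are due to [1]. Coverability was introduced in [2]. Its χ² counterpart with an optimized policy mixture is studied in [3], and Lemma 1 is an optimal-design argument of the same kind. Huang et al. [4] bound the coverage of a regularized optimal policy in terms of suboptimality, with a coefficient exponential in $1/\tau$. We know of no earlier sharp bound in terms of the number of objectives.

Portfolio methods such as [5] find a few policies whose *values* are nearly optimal for all preferences. Dudley's theorem [11] gives the exponent $(m-1)/2$ for that problem at every horizon. Theorem 1 shows that covering *behavior* has a strictly larger exponent when $m\ge4$ and $H\ge2$. The exponent $n/2$ also appears in Rissanen's asymptotics for Shtarkov sums of regular $n$-parameter families [10].

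Routing is a bandit problem with mediator feedback. McMahan and Streeter [7] bound regret in terms of $Z$, and Eldowa et al. [8] refine this to a χ²-capacity. The algorithm in Theorem 3 is the known one. Our contribution is the evaluation of its complexity measure and the matching instance.

Lemma 3 below adapts the Macbeath-region covers of Arya, da Fonseca and Mount [12] to convex functions. The use of Mahler's inequality to count such regions also comes from that line of work [13].

## 5 Conclusion

Optimality for $m$ objectives limits how much policies can conflict, whatever the size of the environment. Up to three objectives, the exponent is that of a single decision. From four objectives on, it grows with the horizon and saturates after about $\log\log(1/\tau)$ steps.

Our constants grow at least exponentially in $m$, so the results concern few objectives. A logarithmic gap remains for $m=3$ at long horizons, and a polylogarithmic one for $m\ge3$ at horizons growing more slowly than $\log\log(1/\tau)$. Theorem 3 addresses routing among trained policies and does not cover the cost of training them.

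## A Complete Proofs

### A.1 Proof of the upper bound in Theorem 1

We cover the preference space by cells on which the value function is nearly affine. Lemma 2 shows that one decision contributes only a constant factor on such a cell. Lemma 3 bounds the number and the size of the cells. We then induct on the horizon.

**Notation.** A *cell* is a set $E=o+\mathrm{conv}(\pm u_1,\dots,\pm u_n)$ with linearly independent generators $u_i$. Let $2E$ be its dilate about $o$, and let $\mathrm{rad}\,E=\max_i\|u_i\|_1$. Define

$$D_f(\theta,u)=f(\theta+u)+f(\theta-u)-2f(\theta),\qquad b(f,E)=\sum_iD_f(o,2u_i).$$

For convex $f$ and $t\in[0,1]$, we have $0\le D_f(\theta,tu)\le tD_f(\theta,u)$. We use three further facts.

- **(F1)** The functional $b$ is linear in $f$ and vanishes on affine functions. Thus $b(Q_{s,a},E)=\mathbb E_{s'}b(V_{s'},E)$.
- **(F2)** If $\ell$ is a supporting affine function of a convex $f$ at $o$, then $0\le f-\ell\le b(f,E)$ on $2E$, as one checks at the vertices. Hence $2E'\subseteq2E$ implies $b(f,E')\le2n\,b(f,E)$.
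- **(F3)** If $f$ is $1$-Lipschitz, then $b(f,E)\le4n\,\mathrm{rad}\,E$.

**Lemma 2.** Suppose $b(V_s,E)\le1/5$, and let $\bar\pi(a)=\sup_{\theta\in E}\pi_\theta(a\mid s)$. Then

$$\sum_a\bar\pi(a)\bigl(1+b(Q_{s,a},E)\bigr)\le C .$$

In the gapped model, at most one action has $\bar\pi(a)>0$.

*Proof.* Subtract one affine function from $V_s$ and from all $Q_{s,a}$, so that $0\le V_s\le1/5$ on $2E$. Any concave $g\ge0$ on $2E$ satisfies

$$g(o)\le2\min_Eg,\qquad \max_{2E}g\le2g(o),\qquad b(-g,E)\le2n\,g(o).$$

The first inequality holds because $\theta\in E$ is the midpoint of $o$ and $2\theta-o\in2E$. The second follows by reflection in $o$, and the third from $g\ge0$.

*Gapped model.* Let $a$ be optimal somewhere in $E$, and take $g=1/5-Q_{s,a}$. Then $g(o)\le2/5$, so $b(Q_{s,a},E)\le n$ and $V_s-Q_{s,a}\le g\le4/5$ on $E$. No other action can therefore have margin $1$ in $E$.

*Soft model.* Let $M_a=\max_{2E}Q_{s,a}$ and $t_a=M_a-\max_EQ_{s,a}$. Taking $g=M_a-Q_{s,a}$ gives $b(Q_{s,a},E)\le4nt_a$. Since $V_s\ge0$, we also have $\bar\pi(a)\le\pi_0(a\mid s)e^{M_a-t_a}$. Each $M_a$ is attained at one of the $2n$ vertices of $2E$, so $\sum_a\pi_0(a\mid s)e^{M_a}\le2ne^{1/5}$. Finally, $e^{-t}(1+4nt)\le4n$ for $t\ge0$. ∎

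**Lemma 3.** Let $f:\mathbb R^n\to\mathbb R$ be convex, let $E$ be a cell, and let $\beta=1+b(f,E)$. Then $E$ is covered by at most $C\beta^{n/2}$ cells $E'$ with $b(f,E')\le1/5$ and $\mathrm{rad}\,E'\le\beta^{-1/2}\,\mathrm{rad}\,E$.

*Proof.* Put $R=\sqrt\beta$. Change coordinates so that $E$ has center $0$ and generators $Re_i$. Subtract an affine function so that $0\le f\le R^2$ on $2E$. The radius condition holds if the new generators have $\ell_1$-norm at most $1$ in these coordinates.

Let $F=f+\frac12\|\cdot\|_2^2$ and $M_\theta=\{u:D_F(\theta,u)\le1\}$. This is a symmetric convex body inside the Euclidean unit ball. Let $\|\cdot\|_\theta$ be its norm.

*Step 1: nearby norms are comparable.* On $\theta+M_\theta$, the function $F$ exceeds a supporting affine function at $\theta$ by at most $1$. So if $\|z-\theta\|_\theta\le\frac12$ and $\|u\|_\theta\le\frac12$, then $D_F(z,u)\le2$. This gives $\|\cdot\|_z\le4\|\cdot\|_\theta$. Applying this twice, the two norms agree within a factor $4$ whenever $\|z-\theta\|_\theta\le\frac18$.

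*Step 2: packings are small.* Let $\epsilon=1/(170n^2)$. Suppose $\theta_1,\dots,\theta_N\in E$ and the sets $\theta_j+\epsilon M_{\theta_j}$ are disjoint. We show that $N\le CR^n$.

With $F^*$ the convex conjugate, let $G(z,y)=F(z)+F^*(y)-\langle z,y\rangle\ge0$ and $Y_\theta=\{y:G(\theta,y)\le1\}$. For $u\in M_\theta$ and $y\in Y_\theta$,

$$G(\theta+u,y)+G(\theta-u,y)=2G(\theta,y)+D_F(\theta,u)\le3 .$$

So $G\le3$ on the disjoint union $X=\bigcup_j(\theta_j+\epsilon M_{\theta_j})\times Y_{\theta_j}$.

We first bound the volume of $X$. For $\theta\in E$ and $y\in Y_\theta$, we have $\langle y,u\rangle\le1+F(\theta+u)-F(\theta)$ for all $u$. Taking $u=\pm Re_i$ gives $\|y\|_\infty\le4R$. Thus $\|z+y\|_\infty\le6R$ on $X$. If two points of $X$ satisfy $z+y=z'+y'$, then

$$6\ge G(z,y)+G(z',y')=G(z,y')+G(z',y)+\|z-z'\|_2^2 .$$

The volume-preserving map $(z,y)\mapsto(z,z+y)$ now shows that $|X|\le CR^n$.

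It remains to prove $|M_\theta||Y_\theta|\ge c$. Take $y_0\in\partial F(\theta)$, and let $\psi(u)=F(\theta+u)-F(\theta)-\langle y_0,u\rangle$ and $W=\{\psi\le1\}$. For $y$ in the polar body $W^\circ$, convexity gives $\langle y,u\rangle\le\max(1,\psi(u))$. Hence $y_0+W^\circ\subseteq Y_\theta$. Also $W\cap(-W)\subseteq2M_\theta$, so $M_\theta^\circ\subseteq2(W^\circ-W^\circ)$.

The claim now follows from two classical inequalities. Rogers and Shephard's gives $|A-A|\le4^n|A|$ for convex bodies. Mahler's gives $|M||M^\circ|\ge4^n/(n!)^2$ for symmetric convex bodies.

*Step 3: a maximal packing gives the cover.* Take a maximal packing as in Step 2. For every $\theta\in E$, the set $\theta+\epsilon M_\theta$ meets some $\theta_j+\epsilon M_{\theta_j}$. Step 1, applied at a common point, gives $\|\theta-\theta_j\|_{\theta_j}\le17\epsilon$.

By Auerbach's lemma, there are $v_1,\dots,v_n\in M_{\theta_j}$ with $M_{\theta_j}\subseteq n\,\mathrm{conv}(\pm v_i)$. Let $E'_j$ have center $\theta_j$ and generators $v_i/(10n)$. These cells cover $E$, and their generators have $\ell_1$-norm at most $1$. Moreover, $b(f,E_j')\le\sum_iD_F(\theta_j,v_i/(5n))\le1/5$. ∎

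*Proof of Theorem 1(1).* For a state $s$ with $j$ decisions remaining, let

$$Z(s,E)=\sum_x\sup_{\theta\in E}P_\theta(x\mid s),$$

where $x$ ranges over continuations from $s$. Put $\gamma_j=(n-2)_+(1-2^{-j})$. We show that

$$Z(s,E)\le C^j\bigl(1+b(V_s,E)\bigr)(1+\mathrm{rad}\,E)^{\gamma_j}.\tag{1}$$

For $j=0$ the left side equals $1$. For $j\ge1$, write $\gamma=\gamma_{j-1}$, $\beta=1+b(V_s,E)$ and $\rho=1+\mathrm{rad}\,E$. Cover $E$ using Lemma 3 with $f=V_s$. The induction hypothesis, (F1) and Lemma 2 give

$$Z(s,E)\le\sum_{E'}\sum_a\bar\pi_{E'}(a)\,\mathbb E_{s'}Z(s',E')\le C_1C^{j-1}\beta^{n/2}\bigl(1+\beta^{-1/2}\mathrm{rad}\,E\bigr)^\gamma.\tag{2}$$

If $n=1$, then $\gamma=0$ and (1) follows.

Let $n\ge2$. By (F3), $\beta\le4n\rho$, so $1+\beta^{-1/2}\mathrm{rad}\,E\le5n\rho\beta^{-1/2}$. Since $\gamma\le n-2$, the right side of (2) is at most

$$C_2C^{j-1}\,\beta\cdot\beta^{(n-2-\gamma)/2}\rho^\gamma\le C_3C^{j-1}\,\beta\,\rho^{(n-2+\gamma)/2}.$$

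The constants $C_1,C_2,C_3$ depend only on $n$, and $(n-2+\gamma)/2=\gamma_j$. This proves (1) for large enough $C$.

Now take $E$ to be the $\ell_1$-ball of radius $L$ about the origin, and average over $s_1$. For $n\ge2$, (1) gives the exponent $1+\gamma_H=e(m,H)$. For $n=1$, (2) gives the exponent $1/2$. ∎

### A.2 Proof of the lower bound in Theorem 1

**Scales.** Assume $L\ge4n\cdot8^4$. For a depth $H'\le H$, define $\lambda$ and $t_0,\dots,t_{H'}$ by

$$t_i=8^{i+3}\lambda^{2^i},\qquad t_{H'}=L/n .$$

If $n=1$, take $H'=1$, so that $\lambda=\sqrt L/64\ge2$. If $n\ge2$, take the largest $H'\le H$ for which $\lambda\ge2$. In that case

$$\lambda\le12L^{2^{-H}}.$$

This is immediate when $H'=H$. When $H'<H$, maximality gives $\lambda^{2^{H'}}<8\cdot4^{2^{H'}}$, so $\lambda<12$.

For $0\le i<H'$, put

$$N_i=\bigl\lfloor(1-2^{-i-1})t_{i+1}/t_i\bigr\rfloor,\qquad\kappa_i=\frac1{8t_{i+1}} .$$

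Put $p_0=0$ and $p_i=\kappa_i/\kappa_{i-1}=t_i/t_{i+1}\le1/2$ for $i\ge1$.

Let $\Lambda_0=\{0\}$ and $\Lambda_{i+1}=\bigcup_{0\le j<N_i}(jt_i+\Lambda_i)$. By induction, $\Lambda_i\subseteq[0,(1-2^{-i})t_i]$. Consecutive blocks $jt_i+\Lambda_i$ are thus separated by at least $\sigma_i=2^{-i}t_i$. The scales were chosen so that

$$g_i:=\kappa_i\sigma_i^2/2=4\cdot2^i .$$

**Hard instance.** Decision states are pairs $(i,v)$ with $v\in\mathbb R^n$, starting from $(H'-1,0)$. An action is a vector $j\in\{0,\dots,N_i-1\}^n$. Write $v'=v+t_ij$ and

$$A(\theta)=\tfrac{\kappa_i}2\bigl(\|\theta-v\|_2^2-\|\theta-v'\|_2^2\bigr)=\kappa_i\bigl\langle v'-v,\ \theta-\tfrac{v+v'}2\bigr\rangle .$$

For $i\ge1$, the action leads to $(i-1,v')$ with probability $p_i$. Otherwise it leads to a single-action state that pays $L/2+A(\theta)/(1-p_i)$. For $i=0$, the action itself pays $L/2+A(\theta)$, and we call this state-action pair *leaf* $v'$. All other rewards are zero, and a single-action chain fills the remaining stages.

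Since $v,v'\in[0,L/n]^n\subseteq\Omega$, we have $|A|\le\kappa_it_{i+1}\cdot2L=L/4$ on $\Omega$. Every payment is therefore an affine function from $\Omega$ to $[0,L]$. It equals $r_\theta$ for the vector in $[0,1]^m$ given by its values at the vertices of $\Omega$, divided by $L$. Each trajectory receives exactly one payment, so the MOMDP is valid.

There are $K=|\Lambda_{H'}|^n$ leaves. Every policy reaches some leaf with probability $q=\prod_{i\ge1}p_i=t_1/t_{H'}$. The basis consists of the policies $\pi_z$ for $z\in\Lambda_{H'}^n$.

**Lemma 4.** In both models, each $z\in\Lambda_{H'}^n$ is admissible, and $\pi_z$ reaches leaf $z$ with probability at least $\alpha q$, where $\alpha=2^{-n}$.

*Proof.* In the gapped model, induction on $i$ using $p_i\kappa_{i-1}=\kappa_i$ gives

$$Q_{(i,v),j}(\theta)=\tfrac L2+\tfrac{\kappa_i}2\Bigl(\|\theta-v\|_2^2-\mathrm{dist}(\theta,\,v'+\Lambda_i^n)^2\Bigr).$$

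At $\theta=z$, the action leading towards $z$ has distance $0$. Every other action has distance at least $\sigma_i$. The margin is thus at least $g_i\ge1$, and $\pi_z$ reaches leaf $z$ with probability $q$.

In the soft model, take $\pi_0$ uniform. Replacing $\pi_0$ by counting measure shifts the values by constants that depend only on the level, so it leaves the policy unchanged. Apart from the term $L/2$, the values are then sums over coordinates, and the policy is a product. It suffices to treat one coordinate.

Write $\widetilde Q,\widetilde V$ for the soft values and $Q,V$ for the unregularized ones. For any $\theta$, at most one block has $\theta$ in its convex hull. On either side of $\theta$, the distances to successive blocks increase by at least $\sigma_i$. Therefore

$$\sum_je^{Q_j-V}\le1+2\sum_{l\ge0}e^{-g_il^2}\le4 .$$

Since $p_i\le1/2$, induction gives $0\le\widetilde Q-Q\le\log4$ and $0\le\widetilde V-V\le2\log4$.

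At $\theta=z$, and at a level-$i$ state on the path to $z$, a wrong choice thus has probability at most $8\sum_{l\ge1}e^{-g_il^2}\le9e^{-g_i}$. These bounds sum to less than $1/2$. The probability of continuing does not depend on the action, and the coordinates are chosen independently. The claim follows. ∎

*Proof of Theorem 1(2).* Since $t_{i+1}/t_i\ge2^{i+4}$, we have $N_i\ge(1-\frac9{16}2^{-i})\,t_{i+1}/t_i$. Hence $|\Lambda_{H'}|\ge c\,t_{H'}/t_0$, and

$$qK\ge c\,t_{H'}^{\,n-1}\,t_1/t_0^{\,n}\ge c'L^{n-1}\lambda^{2-n}\ge c''L^{e(m,H)}.\tag{3}$$

Lemma 4 gives $C_{\rm cov}\ge\alpha qK$. Any mixture $d^\nu_{H'}$ puts total mass $q$ on the leaves. By Cauchy–Schwarz,

$$\frac1K\sum_z\bigl(1+\chi^2(d_{H'}^z\,\|\,d_{H'}^\nu)\bigr)\ge\frac1K\sum_z\frac{(\alpha q)^2}{d^\nu_{H'}(\text{leaf }z)}\ge\alpha^2qK .$$

This bounds both $1+\Gamma^\star$ and $1+\bar\Gamma$ from below. ∎

### A.3 Proof of Theorem 2

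**Deterministic transitions.** Regard each action sequence as a single action. In the soft model, the factors $e^{Q-V}$ telescope to the one-step soft policy. In the gapped model, every other sequence first deviates at a visited state and so loses at least $1$. Theorem 1 with $H=1$ applies in both cases.

**Gapped model.** Let $B(\theta,r)$ be the cell with center $\theta$ and generators $re_i$, and write $b_r(f,\theta)=b(f,B(\theta,r))$. For admissible $\theta$, the process $b_r(V_{s_h},\theta)$ is a nonnegative supermartingale under $P_\theta$. This follows from (F1), because $Q_{s_h,a_h}\le V_{s_h}$ with equality at $\theta$.

Let $r_j=2^j/(20n)$, and let $J$ be the first index with $r_J>2L$. Let $\mathcal N_j$ be a maximal $r_j$-separated set of admissible points in $\ell_1$. Then $|\mathcal N_J|\le1$.

Consider a trajectory $x$ with $P_\theta(x)>0$ for some admissible $\theta$. It contributes $\mu(x)$ to $Z$. For each $j\le J$, choose $\theta_j\in\mathcal N_j$ within $r_j$ of $\theta$. Let $j$ be the largest index such that $b_{r_j}(V_{s_h},\theta_j)\le1/5$ for all $h$. The index $0$ qualifies by (F3).

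By Lemma 2 and induction along $x$, the policy $\pi_{\theta_j}$ takes the same actions on $x$ as $\pi_\theta$. So $P_{\theta_j}(x)=\mu(x)$, and we charge $x$ to $(j,\theta_j)$. The total charge at level $J$ is at most $1$.

If $j<J$, then $2B(\theta_{j+1},r_{j+1})\subseteq2B(\theta_j,4r_j)$. Maximality of $j$ and (F2) give $\max_hb_{4r_j}(V_{s_h},\theta_j)>1/(10n)$. By the maximal inequality for nonnegative supermartingales, the charge to $(j,\theta_j)$ is at most

$$\min\{1,\ 10n\,b_{4r_j}(\bar V,\theta_j)\}.$$

Fix $j<J$ and write $r=r_j$. The balls $B(\theta,r/2)$, for $\theta\in\mathcal N_j$, have disjoint interiors and lie in $[-L,2L]^n$. So $|\mathcal N_j|\le C(L/r)^n$, and (F2) gives

$$\sum_{\theta\in\mathcal N_j}b_{4r}(\bar V,\theta)\le Cr^{-n}\int_{[-L,2L]^n}b_{5r}(\bar V,\theta)\,d\theta\le Cr^{2-n}L^{n-1}.$$

The last step uses $\int_{\mathbb R}D_g(t,u)\,dt\le2u^2$, which holds for convex $1$-Lipschitz $g$ on the line. Altogether,

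$$Z\le1+C\sum_{j<J}(L/r_j)^n\min\{1,\ r_j^2/L\}.$$

This sum is $O(\sqrt L)$ for $n=1$, $O(L\log L)$ for $n=2$, and $O(L^{n-1})$ for $n\ge3$.

**Soft model.** We bound the integrated moments of the score and then apply a Sobolev inequality to each trajectory's likelihood.

The score $S=\nabla\log P_\theta(x)$ has coordinates $S_i=\sum_h\xi_h$, where $\xi_h=\partial_iQ_{s_h,a_h}-\partial_iV_{s_h}$. The derivatives $\partial_iQ$ and $\partial_iV$ are expected future sums of $\phi_i$ under $\pi_\theta$. So $\xi_h$ is the increment, on revealing $a_h$, of the Doob martingale of $\sum_h\phi_i(s_h,a_h)\in[-1,1]$.

Unrolling the identity $\partial_i^2V_s=\mathbb E_a\partial_i^2Q_{s,a}+\mathrm{Var}_a(\partial_iQ_{s,a})$ gives

$$\mathbb E_\theta S_i^2=\mathbb E_\theta\sum_h\xi_h^2=\partial_i^2\bar V(\theta)\le1.\tag{4}$$

We have $|\xi_h|\le2$. Conditionally on the history through $a_h$, the expectation of $\sum_{h'\ge h}\xi_{h'}^2$ is therefore at most $5$. Successive conditioning, as in Garsia's energy inequality, gives

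$$\mathbb E\Bigl(\sum_h\xi_h^2\Bigr)^n\le n!\;\mathbb E\!\!\sum_{h_1\le\dots\le h_n}\!\!\xi_{h_1}^2\cdots\xi_{h_n}^2\le n!\,5^{n-1}\,\partial_i^2\bar V .$$

Burkholder's inequality states that $\mathbb ES_i^{2n}\le C\,\mathbb E(\sum_h\xi_h^2)^n$. Moreover, $\partial_i^2\bar V$ integrates to at most $2$ along any line in direction $e_i$. So, with $U=[0,L]^n$,

$$\sum_xI(x)\le CL^{n-1},\qquad I(x):=\int_UP_\theta(x)\bigl(\|S\|_2^2+\|S\|_2^{2n}\bigr)\,d\theta.\tag{5}$$

For $n=1$, (4) already gives $Z\le1+\int_0^L\mathbb E_\theta|S|\,d\theta\le1+\sqrt{2L}$.

Let $n\ge2$. Fix a feasible $x$ and put $g(\theta)=\sqrt{P_\theta(x)}$, so that $\int_U\|\nabla g\|_2^2\le I(x)$. Let $U_0\subseteq U$ be a unit cube containing a maximizer $\theta^*$ of $g$ on $U$. Write $g_{U_0}$ and $g_U$ for the averages of $g$ over these cubes.

Apply Morrey's embedding $W^{1,2n}(U_0)\subset L^\infty$ to $g^{1/n}$, and then Poincaré's inequality on $U_0$. This gives

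$$\max_Ug^2\le C\int_{U_0}g^2+CI(x)\le Cg_{U_0}^2+C'I(x).$$

The potential estimate [14, Lemma 7.16] gives, for $z$ in the cube $U$,

$$|g(z)-g_U|\le C\int_U\|z-\theta\|_2^{1-n}\,\|\nabla g(\theta)\|_2\,d\theta .$$

Averaging over $z\in U_0$ replaces the kernel by one that is at most $C(1+\|\theta-\theta^*\|_2)^{1-n}$. By Cauchy–Schwarz,

$$|g_{U_0}-g_U|^2\le C\,I(x)\int_U(1+\|\theta-\theta^*\|_2)^{2-2n}\,d\theta\le C\omega I(x),$$

where $\omega=\log L$ for $n=2$ and $\omega=1$ for $n\ge3$. Consequently,

$$\max_{\theta\in U}P_\theta(x)\le C\omega I(x)+CL^{-n}\int_UP_\theta(x)\,d\theta .$$

Summing over $x$ and using (5) gives $Z\le C\omega L^{n-1}$. ∎

### A.4 Proof of the regret lower bound

Use the instance of Appendix A.2, with $\tau$ small enough that $K\ge4/\alpha$. Since $K/q\le L^{n+1}\le T$, the number $\Delta=\frac\alpha8\sqrt{K/(qT)}$ is at most $1/8$.

In environment $0$, all ratings are Bernoulli$(1/2)$. In environment $z$, the rating is Bernoulli$(1/2+\Delta)$ on trajectories through leaf $z$ and Bernoulli$(1/2)$ otherwise. Put

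$$Y_z=\frac1{qT}\sum_{t\le T}P_{\theta_t}(\text{leaf }z).$$

Then $Y_z\in[0,1]$ and $\sum_zY_z=1$. By Lemma 4, the regret in environment $z$ is at least $\Delta qT(\alpha-\mathbb E_zY_z)$.

By the chain rule, the laws of the interaction satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le4\Delta^2qT\,\mathbb E_0Y_z$. Pinsker's and Jensen's inequalities give

$$\frac1K\sum_z\mathbb E_zY_z\le\frac1K+\Delta\sqrt{2qT/K}\le\frac\alpha2 .$$

Some environment therefore forces regret at least $\frac{\alpha^2}{16}\sqrt{qKT}$. By (3), this is at least $c\sqrt{T\tau^{-e(m,H)}}$. ∎
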